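# The optimal penalty on jump sizes for identifying change points in the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise constant mean is estimated by the global minimizer of a least squares criterion that charges $\mathcal P(z)$ for each jump of size $z$. We determine the best choice of $\mathcal P$. Let $\Delta_j$ be the size of the $j$th change and $L_j$ the length of the shorter adjacent regime. Suppose that $L_j\Delta_j^2\ge\kappa\{q_n+\log(n/L_j)\}$ for all $j$, where $q_n\to\infty$ and $q_n=o(\log n)$. The number of changes is unrestricted. For independent sub-Gaussian errors of known unit scale and $\kappa>9+6\sqrt2$, a penalty close to $\log(nz^2)$ recovers the number of changes, and each location and size with an error of optimal order. For Gaussian errors and $\kappa<9+6\sqrt2$, there is a signal on which no nondecreasing penalty recovers the number together with rough locations and sizes, even if the penalty is chosen after seeing the data. Attaining the constant forces $\mathcal P(z)\sim\log(nz^2)$ at $z=n^{-c}$ for every $0<c<1/2$. The $\ell_0$, LASSO, SCAD, MCP and bridge penalties fail in the same sense for every $\kappa$, however they are tuned.

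**Keywords:** change point; multiscale adaptation; non-convex penalty; sharp threshold

## 1. Introduction

Penalized likelihood is a standard way of estimating an unknown number of change points. Most often every change is charged the same amount. This $\ell_0$ penalty goes back to [15], is analyzed in [2,14], and is computed by dynamic programming [8]. The LASSO penalty on successive differences gives a convex alternative, but it produces false changes [12]. Mildly concave replacements are studied in [9].

Ng, Lee and Lee [10] asked which function of the jump size should be used if the number, locations and sizes of the changes are all to be recovered. They called this true identification. They compared the LASSO, SCAD, bridge and unbounded penalties, and proved that modified versions of the last two succeed for all local solutions within a search space. Their theory covers general likelihoods with a fixed number of changes of fixed sizes. Many penalties succeed on such strong signals, so that setting cannot tell which is best.

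The natural scale for a comparison is known. A change of size $\Delta$ next to a regime of length $L$ is in general undetectable unless $L\Delta^2$ is at least of order $\log(n/L)$ [3]. This order is attained in [7] in terms of the smallest length and the smallest size. It is attained in [13] for each change separately, with optimal localization; see also [4]. These methods use multiscale tests or penalties on segment lengths, and their constants for an unrestricted number of changes are not matched by lower bounds.

In this paper, the question of the best penalty is answered for global minimizers in the change-in-mean model. The answer is $\log(nz^2)$. This is the shape that the unbounded penalty of [10] has near the origin, but its multiplier is one instead of a power of $n$. It adapts to all scales present in a signal without referring to segment lengths. We find its exact threshold and show that no nondecreasing penalty has a smaller one. Concave penalties are usually regarded as computational substitutes for $\ell_0$. Here a concave penalty succeeds on a signal on which every $\ell_0$ penalty fails.

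Some related ideas should be credited. Criteria derived from Bayes factors are given in [17,18], and logarithms of jump sizes arise in the expansion of [18]. Weighted union bounds and minimal penalties come from model selection theory [1]. Lower bounds covering all separable penalties are proved in [19] for prediction in sparse regression.

Section 2 describes the model and the penalty. Section 3 states the results, Section 4 gives an exact algorithm, and Section 5 concludes. Appendix A collects deterministic facts, and Appendix B contains the proofs.

## 2. Change-point problems

### 2.1. Model specification

Let $X_i=\theta^0_i+\varepsilon_i\in\mathbb R^p$ for $i=1,\dots,n$, where $n\ge2$ and $p$ is fixed. The change points are $\tau_1<\dots<\tau_k$, and we put $\tau_0=0$ and $\tau_{k+1}=n$. On the *regime* $I_j=(\tau_{j-1},\tau_j]$, of length $n_j$, the mean is $\mu_j$. Write
$$\xi_j=\mu_{j+1}-\mu_j,\qquad \Delta_j=|\xi_j|,\qquad L_j=\min(n_j,n_{j+1}),$$
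where $|\cdot|$ is the Euclidean norm. Two conditions are used.

**(R1)** The $\varepsilon_i$ are independent, and $E\exp\langle v,\varepsilon_i\rangle\le\exp(|v|^2/2)$ for all $v\in\mathbb R^p$.

**(R2)** $L_j\Delta_j^2\ge\kappa\,\ell(L_j)$ for $j=1,\dots,k$, where $\ell(m)=q+\log(n/m)$.

Denote the class of signals satisfying (R2) by $\mathcal S_n(\kappa,q)$. No further bound is placed on $k$ or on the jump sizes, and one signal may contain regimes of very different lengths.

### 2.2. Penalized likelihood estimation

A *penalty* is a nondecreasing function $\mathcal P:[0,\infty)\to[0,\infty)$ with $\mathcal P(0)=0$. The estimator $\hat\theta$ is a global minimizer of
$$Q(\theta)=\frac12\sum_{i=1}^n|X_i-\theta_i|^2+\operatorname{pen}(\theta),\qquad \operatorname{pen}(\theta)=\sum_{t=1}^{n-1}\mathcal P(|\theta_{t+1}-\theta_t|).$$
A vector $\theta$ has a *jump* at $t$ if $\theta_{t+1}\ne\theta_t$. Its maximal constant intervals are called *pieces*. The jumps of $\hat\theta$ are at $\hat\tau_1<\dots<\hat\tau_{\hat k}$, with increments $\hat\xi_j$.

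The *logarithmic penalty* is
$$\mathcal P_{\lambda,q}(z)=\begin{cases}\lambda q\sqrt n\,z,& z\le n^{-1/2},\\ \lambda\{q+\log(nz^2)\},& z\ge n^{-1/2}.\end{cases}$$
It is concave for $q\ge2$. The linear part near the origin follows the modification in [10]. Put
$$\kappa_\lambda=3(1+\sqrt{2\lambda})^2,\qquad \kappa^*=3(1+\sqrt2)^2=9+6\sqrt2 .$$

The following intuition is not used in the proofs. A jump of size $z$ can be placed to within about $z^{-2}$ observations. It therefore has about $nz^2$ distinguishable positions, and the penalty is the logarithm of that number.

To see where $\kappa_\lambda$ comes from, take three regimes of length $L$ with levels $0,\Delta,0$, and let $u=\log(n/L)$. Their distance from a constant is $(2L\Delta^2/3)^{1/2}$. Somewhere among $n/L$ copies, the noise reduces this distance by $\sqrt{2u}$. Merging the three regimes saves $2\lambda u$ in penalty. The two effects balance at $L\Delta^2=\kappa_\lambda u$.

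### 2.3. True identification

**Definition 2.1.** A vector $\hat\theta$ *identifies* $\theta^0$ if $\hat k=k$ and, for all $j$,
$$|\hat\tau_j-\tau_j|\le(\log n)^2/\Delta_j^2,\qquad |\hat\xi_j|\ge\Delta_j/\log n .$$

These are versions of the three requirements of [10] for a growing number of changes. They ask for less than Theorem 3.1 delivers, which makes the negative results stronger.

## 3. Main results

### 3.1. True identification with the logarithmic penalty

**Theorem 3.1.** *Let $1<\lambda\le2$ and $\kappa>\kappa_\lambda$. There are constants $q_0$ and $C$, depending only on $(\lambda,\kappa,p)$, with the following property. Assume* (R1)*,* (R2) *and $q\ge q_0$. Let $\mathcal G$ be $\mathbb R^p$ or the lattice $n^{-1/2}\mathbb Z^p$. Then there are random variables $V_1,\dots,V_{k+1}\ge1$ with*
$$P(V_j>x)\le Ce^{-x/C},\qquad x>0,$$
*such that, with probability at least $1-e^{-q}$, every global minimizer of $Q$ over $\mathcal G^n$ with penalty $\mathcal P_{\lambda,q}$ satisfies:*

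(i) *$\hat k=k$.*

(ii) *For all $j\le k$, $\tau_{j-1}<\hat\tau_j<\tau_{j+1}$ and $|\hat\tau_j-\tau_j|\le V_j/\Delta_j^2$.*

(iii) *For all $j\le k$, $|\hat\xi_j|^2\ge\Delta_j^2/V_j$. If $V_j\le L_j\Delta_j^2$, then also $|\hat\xi_j-\xi_j|^2\le V_j/L_j$.*

(iv) *For all $j\le k+1$, $\sum_{i\in I_j}|\hat\theta_i-\mu_j|^2\le V_j$.*

When $q\to\infty$, each location error is $O_p(\Delta_j^{-2})$, which is the optimal order [13]. Each size error is $O_p(L_j^{-1/2})$, and the total squared error is $O_p(k+1)$. These last two are the orders obtained when the change points are known.

### 3.2. A lower bound for all penalties

From now on, $q_n$ is a fixed sequence with $q_n\to\infty$ and $q_n=o(\log n)$.

**Theorem 3.2.** *Let $p=1$, let the errors be independent $N(0,1)$, and let $\kappa>0$. For all large $n$ there is a signal $\theta^0\in\mathcal S_n(\kappa,q_n)$ for which the following holds. Fix $0<a<1$ and $\delta>0$, and put $z=n^{(a-1)/2}$. With probability tending to one, every penalty $\mathcal P$ for which some global minimizer of $Q$ over $\mathbb R^n$ identifies $\theta^0$ satisfies*
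$$1-\delta\ \le\ \frac{\mathcal P(z)}{\log(nz^2)}\ \le\ \frac12\Big(\sqrt{\kappa/3}-1\Big)_+^2+\delta. \tag{3.1}$$
*In particular, if $\kappa<\kappa^*$, then with probability tending to one no penalty has a global minimizer that identifies $\theta^0$.*

Neither the signal nor the event depends on $\mathcal P$. The theorem therefore covers tuning by an information criterion, by cross-validation, or with knowledge of $\theta^0$.

### 3.3. Comparison of penalties

Both corollaries concern $p=1$ and $N(0,1)$ errors. A sequence of penalties is said to *succeed at level $\kappa$* if, with probability tending to one uniformly over $\mathcal S_n(\kappa,q_n)$, global minimizers exist and all of them identify $\theta^0$.

**Corollary 3.1.** (i) *For $1<\lambda\le2$, the penalty $\mathcal P_{\lambda,q_n}$ succeeds at every level $\kappa>\kappa_\lambda$ and at no level $\kappa<\kappa_\lambda$. For $\lambda<1$, it succeeds at no level.*

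(ii) *There is a sequence $\lambda_n\downarrow1$ such that $\mathcal P_{\lambda_n,q_n}$ succeeds at every level $\kappa>\kappa^*$. No sequence of penalties succeeds at a level $\kappa<\kappa^*$.*

(iii) *If a deterministic sequence $\mathcal P_n$ succeeds at every level $\kappa>\kappa^*$, then $\mathcal P_n(z)/\log(nz^2)\to1$ at $z=n^{-c}$ for every $0<c<1/2$.*

**Corollary 3.2.** *Let $\kappa>0$ be arbitrary and take the signal of Theorem 3.2. With probability tending to one, no choice of tuning parameters makes a global minimizer identify $\theta^0$ under the $\ell_0$, LASSO, SCAD* [6] *or MCP* [16] *penalty, or under a bridge penalty with a fixed exponent in $(0,1)$.*

## 4. Algorithm

The lattice estimator of Theorem 3.1 can be computed exactly. Let $\mathcal B$ be the set of lattice points in the smallest box with lattice corners that contains the data. Projection onto this box increases neither a residual nor a jump size, so it suffices to minimize over $\mathcal B^n$. Put $Q_1(x)=|X_1-x|^2/2$ and apply the Viterbi recursion
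$$Q_i(x)=\tfrac12|X_i-x|^2+\min_{y\in\mathcal B}\{Q_{i-1}(y)+\mathcal P_{\lambda,q}(|x-y|)\}.$$
Backtracking gives a global minimizer in $O(n|\mathcal B|^2)$ operations. For scalar data with range $\varrho\ge1$, this is $O(n^2\varrho^2)$. No initial value is required.

## 5. Concluding remarks

Among nondecreasing penalties on jump sizes, the threshold for true identification is $9+6\sqrt2$, and only an asymptotically logarithmic penalty attains it. The worst case is the simultaneous loss of two adjacent changes.

The constant is optimal within this class of estimators; no such claim is made for all estimators. Unlike the results of [10], ours concern global minimizers and changes in the mean. Unlike those of [13], they require every change to be detectable. The noise scale is assumed known. The constant $q_0$ has not been optimized, so practical use would need numerical calibration.

## Appendix A: Deterministic properties

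Call a vector *separated* if each of its jumps, of size $z$ say, is at distance at least $q/(2z^2)$ from every other jump. The first part of the next proposition is a familiar property of non-convex penalties; see [11].

**Proposition A.1.** *Let $q\ge10$ and $\lambda\ge1$, and let $\hat\theta$ minimize $Q$ over $\mathcal G^n$ with $\mathcal P=\mathcal P_{\lambda,q}$. Every jump has size at least $n^{-1/2}$. Every piece next to a jump of size $z$ has length at least $q/(2z^2)$. In particular, $\hat\theta$ is separated.*

**Proof.** The first claim is automatic on the lattice. Otherwise, suppose that a jump has size $0<z<n^{-1/2}$. Shift all later values along the direction of this jump, so that its size becomes $y\ge0$. Up to a constant, $Q$ equals $my^2/2-Sy+\mathcal P(y)$ for some $S$ and some $m\le n$. Comparing $y=z$ with $y=0$ gives $S\ge\lambda q\sqrt n$. Moving from $y=z$ to $y=2n^{-1/2}$ then changes $Q$ by at most $2+\lambda\log4-\lambda q<0$, a contradiction.

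Now take a piece of length $m$. It suffices to treat the smaller of the jumps at its ends. Call its size $z$, and let $z'\ge z$ be the size of the other one, if present. Shift the piece so as to remove the smaller jump. As a second perturbation, shift it in the opposite direction so as to double that jump. In both cases the other jump has size at most $2z'$. Adding the two nonnegative increments of $Q$ gives
$$0\le mz^2-\mathcal P(z)+3\lambda\log4 .$$
Hence $mz^2\ge\lambda(q-3\log4)\ge q/2$. □

**Proposition A.2.** *Let $q\ge64$ and let $\theta$ be separated. Suppose that $\sum_{i\in I_j\cup I_{j+1}}|\theta_i-\theta_i^0|^2\le E$, where $1\le E<L_j\Delta_j^2/16$. Then $\theta$ has a jump of size at least $\Delta_j/(4E)$ within distance $16E/\Delta_j^2$ of $\tau_j$.*

**Proof.** Let $h=\lfloor16E/\Delta_j^2\rfloor<L_j$. Among the last $h+1$ indices of $I_j$ there is one with error at most $\Delta_j/4$. The same holds among the first $h+1$ indices of $I_{j+1}$. The jumps between these two indices lie within $h$ of $\tau_j$, and their sizes add to at least $\Delta_j/2$. If all are smaller than $\Delta_j$, separation bounds their number by $1+4h\Delta_j^2/q\le2E$. The claim follows. □

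The next inequality determines the constant. For $s,y\ge0$ and $0<w<1$, put
$$\psi_w(s,y)=\min_{-s\le x\le y}\{x^2+w(x+s)(y-x)\}.$$

**Proposition A.3.** *Let $r\ge1$, and let nonnegative numbers satisfy $y_{l-1}+s_l\ge g>0$ for $l=1,\dots,r$. Then*
$$\alpha y_0^2+\sum_{l=1}^{r-1}\psi_w(s_l,y_l)+\beta s_r^2\ \ge\ \frac{\alpha\beta}{\alpha+\beta}\,g^2$$
*when $(\alpha,\beta,w)$ is $(1,1,\frac23)$, $(1,\frac12,\frac12)$, $(\frac12,1,\frac12)$ or $(\frac12,\frac12,\frac12)$.*

**Proof.** The function $\psi_w$ is symmetric and homogeneous of degree two. It is nondecreasing in $s$: increasing $s$ raises the value at every old $x$, while every new $x$ gives at least $s^2\ge\psi_w(s,y)$. We may therefore take $g=1$, $y_{l-1}\in[0,1]$ and $s_l=1-y_{l-1}$, and consider a point minimizing the left-hand side.

Use induction on $r$. The case $r=1$ is the Cauchy–Schwarz inequality. If the minimum defining some $\psi_w(s_l,y_l)$ is attained at an end point, it equals $s_l^2$ or $y_l^2$. As $\alpha,\beta\le1$, dropping terms leaves a shorter chain, and the induction hypothesis applies.

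Otherwise $s_l,y_l>0$ for $1\le l<r$, and near each of these pairs
$$\psi_w(s,y)=wsy-\frac{w^2(y-s)^2}{4(1-w)} .$$
If $r\ge3$, the sum is locally strictly concave in $y_1\in(0,1)$, which is impossible at a minimum. If $r=2$, write $(s,y)=(s_1,y_1)$. In the first, second and fourth cases the sum equals, respectively,
$$\tfrac12+\tfrac23(s+y-\tfrac32)^2,\qquad \tfrac13+\tfrac38(s+y-\tfrac43)^2+\tfrac12(1-s)^2,\qquad \tfrac13+\tfrac38(s+y-\tfrac43)^2 .$$
The third case follows by symmetry. □

## Appendix B: Proofs of the main theorems

### B.1. Conventions

These conventions serve the proof of Theorem 3.1, where $\mathcal P=\mathcal P_{\lambda,q}$. For sequences, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the unnormalized Euclidean norm and inner product.

**Convention B.1 (constants).** Choose $0<\eta<1/8$ so that $(1+\eta)^3+4\eta\le\lambda$, and so that $\kappa'=(1-\eta)^2\kappa$ satisfies
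$$\frac{\kappa'\sigma}{4(1+\sigma)}-\lambda\ge\sigma+4\eta\qquad\text{for }\sigma=\sqrt3, \tag{B.1}$$
$$\frac{\kappa'\sigma}{6(1+\sigma)}-\lambda\ge\frac\sigma2+2\eta,\qquad \frac{\kappa'\sigma}{8(1+\sigma)}\ge\lambda\qquad\text{for }\sigma=\sqrt{2\lambda}. \tag{B.2}$$
To see that this is possible, put $\kappa'=\kappa_\lambda$ and $\eta=0$. Then (B.1) reads $\kappa_\lambda\ge4(1+1/\sqrt3)(\lambda+\sqrt3)$. The difference of the two sides exceeds $0.24$ at $\lambda=1$ and increases on $[1,2]$. The first part of (B.2) becomes an equality, and the second reduces to $\sigma\le3$. Since $\kappa>\kappa_\lambda$, every small $\eta$ works.

Next choose $K\ge12/\eta$ large in terms of $(\eta,p)$, then $M$ large, and finally $q_0$ large. Constants written $C$ do not depend on $M$ or $q$. Constants written $C_M$ may depend on $M$, but not on $q$.

**Convention B.2 (cells).** Put $h_j=\lfloor L_j/K\rfloor$. For each $j\le k$, cut the sample after the indices $\tau_j$ and $\tau_j\pm h_j$. If $n_{j+1}>KL_j$, cut also after $\tau_j+h_j+2L_j$. If $n_j>KL_j$, cut also after $\tau_j-h_j-2L_j$.

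The resulting nonempty intervals are the *cells*. There are three kinds: the *collar cells* of length $h_j$ next to $\tau_j$, the *stubs* of length $2L_j$ made by the additional cuts, and one remaining *body* in each regime. A regime $I_j$ has at most five cells. Its body has length at least $(1-6/K)n_j$, and each other cell has length at most $2n_j/K$.

The *collar* of $\tau_j$ is the set of jump positions $t$ with $|t-\tau_j|\le h_j$. The *flanks* of $\tau_j$ are the cell ending at $\tau_j-h_j$ and the cell starting at $\tau_j+h_j+1$. Put $m_J=|J|$ for a body and $m_J=|J|/2$ for a stub. Each flank $J$ of $\tau_j$ satisfies
$$(1-\eta/2)L_j\le m_J\le|J|\le KL_j. \tag{B.3}$$

**Convention B.3 (noise).** For a cell $J=(t_0,t_1]$, put $Z_J=|J|^{-1/2}\sum_{i\in J}\varepsilon_i$. A jump at $t$ is *inside* $J$ if $t_0<t<t_1$, and then $d(t)=\min(t-t_0,t_1-t)$. Define
$$\Lambda_J(z)=\min\{\log_+(|J|z^2),\,|\log(z^2/\Delta_j^2)|\}$$
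if $J$ is a collar cell of $\tau_j$, and $\Lambda_J(z)=\log_+(|J|z^2)$ otherwise. Let
$$c_J(t,z)=(1+\eta)\log\{1+d(t)z^2\}+\eta\Lambda_J(z).$$
Call $f:J\to\mathbb R^p$ *admissible* if any two of its jumps, of sizes $z$ and $z'$, are at least $z^{-2}+z'^{-2}$ apart. With $C_0$ from Lemma B.1, put
$$B_J=\sup_{f\text{ admissible}}\Big[\langle\varepsilon,f\rangle-\frac{1+\eta}2\|f\|^2-\sum_{\text{jumps }(t,z)\text{ of }f}\{c_J(t,z)+C_0\}\Big].$$
The $B_J$ are independent. Taking $f$ constant shows that $|Z_J|^2\le4B_J$.

### B.2. Proofs

**Proof of Theorem 3.1.**

*Step 1: The event.* For a union $W$ of $r_W$ consecutive regimes, let $B(W)=\sum_{J\subset W}B_J$. By Lemma B.1, there is $C_1$ such that $E\exp\{B(W)-C_1r_W\}\le4^{-r_W}$. Each index belongs to at most $r$ sets $W$ with $r_W=r$, so the lengths of these sets add to at most $rn$. Since $\sum_rr4^{-r}<1$, Markov's inequality shows that, with probability at least $1-e^{-q}$,
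$$B(W)-C_1r_W\le\ell(|W|)\qquad\text{for all }W. \tag{B.4}$$
Similarly, $U_j=\max_{W\supset I_j}\{B(W)-C_1r_W\}_+$ satisfies $P(U_j>x)\le e^{-x}$. The rest of the proof is deterministic and assumes (B.4).

*Step 2: Local comparison.* Call $I_j$ *anchored* if $\sum_{i\in I_j}|\hat\theta_i-\mu_j|^2\le M$, and *free* otherwise. In each anchored regime, mark one index $i_j$ with $n_j|\hat\theta_{i_j}-\mu_j|^2\le M$. Mark also $1$ and $n$.

Fix consecutive marked indices $i<i'$. Let the *window* $W$ be the union of the regimes meeting $[i,i']$. Only its first and last regimes can be anchored, and then their marked index is $i$ or $i'$. Define $\theta$ on $W$ to equal $\hat\theta$ on $[i,i']$, continued as a constant on either side. This vector is separated. Each jump of $\hat\theta$ is a jump of exactly one such $\theta$, and each change point is interior to exactly one window.

Let $D_j$ be the squared error of $\theta$ on $I_j$, and let $D(W)=\sum_{I_j\subset W}D_j$. On a free regime, $\theta=\hat\theta$ and $D_j>M$. On an anchored regime, $D_j\le2M$.

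Define $\nu$ on $W$ to have a constant value $\nu_j$ on each regime. If $I_j$ is anchored, take $\nu_j=\hat\theta_{i_j}$. If it is free, take a point of $\mathcal G$ nearest to the average of $X$ over its body. Put $F(f)=\|f-\theta^0\|^2/2-\langle\varepsilon,f-\theta^0\rangle$, computed on $W$. Replacing $\hat\theta$ by $\nu$ on $[i,i']$ cannot decrease $Q$, so
$$F(\theta)+\operatorname{pen}(\theta)\le F(\nu)+\operatorname{pen}(\nu).$$

We bound the right-hand side. Write $v_j=\nu_j-\mu_j$. The body $J_0$ of a free regime contributes at most $p-|Z_{J_0}|^2/2$ to $F(\nu)$, and $n_j|v_j|^2\le4|Z_{J_0}|^2+p$. Any other cell $J\subset I_j$ contributes at most $|J||v_j|^2/2+|Z_J||J|^{1/2}|v_j|$. Here $|J||v_j|^2\le2(4|Z_{J_0}|^2+p)/K$ in a free regime, and $|J||v_j|^2\le M$ in an anchored one. By concavity and $L_j\Delta_j^2\ge1$,
$$\mathcal P(|\nu_{j+1}-\nu_j|)\le\mathcal P(\Delta_j)+2\lambda\big(n_j^{1/2}|v_j|+n_{j+1}^{1/2}|v_{j+1}|\big).$$
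For $K$ large, Young's inequality and $|Z_J|^2\le4B_J$ now give
$$F(\theta)+\frac12\sum_{\text{bodies of free regimes}}|Z_J|^2+\operatorname{pen}(\theta)-\sum_j\mathcal P(\Delta_j)\le\eta B(W)+Cr_W+C_M. \tag{B.5}$$
Sums over change points refer to those interior to $W$.

*Step 3: The contribution of a cell.* Let $\bar\theta_J$ be the average of $\theta$ on $J\subset I_j$. Put
$$A_J=|J|^{1/2}(\bar\theta_J-\mu_j),\qquad \rho_J^2=\sum_{l\in J}|\theta_l-\bar\theta_J|^2 .$$
The squared error on $J$ is $|A_J|^2+\rho_J^2$. Give each cell a multiplier $\sigma=\sigma_J\in[1+\eta,2]$, and let $\bar\sigma=\max_J\sigma_J$. Multipliers above $1+\eta$ will be used only for cells with at most one jump inside.

For $q\ge64$, the function
$$f=(1+\eta)^{-1}\{|J|^{-1/2}Z_J+(\theta-\bar\theta_J)/\sigma\}$$
is admissible on $J$. Rescaling a jump by a factor in $[1/4,1]$ raises $c_J$ by at most a constant. The definition of $B_J$ therefore gives
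$$\frac\sigma2|Z_J|^2+\langle\varepsilon,\theta-\bar\theta_J\rangle_J-\frac{\rho_J^2}{2\sigma}\le(1+\eta)\sigma(B_J+H_J),$$
where $H_J=\sum\{c_J(t,z)+C\}$, summed over the jumps of $\theta$ inside $J$. Thus $J$ contributes to $F(\theta)$ at least
$$\tfrac12|A_J|^2-\langle Z_J,A_J\rangle+\tfrac\sigma2|Z_J|^2+\tfrac12(1-\sigma^{-1})\rho_J^2-(1+\eta)\sigma(B_J+H_J).$$

For the body of a free regime, add the term $|Z_J|^2/2$ from (B.5). Then minimize the quadratic part over $Z_J$. With $w=1-\sigma^{-2}$, the result is
$$G_J=\frac{\sigma}{2(1+\sigma)}\times\begin{cases}|A_J|^2+w\rho_J^2,&J\text{ a body},\\ w(|A_J|^2+\rho_J^2),&\text{otherwise}.\end{cases}$$
For the body of an anchored regime the calculation gives the second expression, but using the first costs at most $M$. In all cases $G_J\ge\eta(|A_J|^2+\rho_J^2)/4$.

Define the *net price* of a jump of size $z$ inside $J$ by
$$N(t)=\mathcal P(z)-(\lambda-4\eta)\log\{1+d(t)z^2\}-4\eta\Lambda_J(z)-C,$$
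where $C$ is four times the constant in $H_J$. Put $N(t)=\mathcal P(z)$ for a jump between two cells. A jump that is alone inside its cell has $d(t)z^2\le2\rho_J^2$. Hence a multiplier above $1+\eta$ costs at most a further $C\log(2+D_j)$. From (B.5),
$$\sum_JG_J+\sum_tN(t)-\sum_j\mathcal P(\Delta_j)\le(\bar\sigma+3\eta)B(W)+C\sum_{I_j\subset W}\log(2+D_j)+C_M. \tag{B.6}$$

*Step 4: Matching jumps to change points.* Let $m(t)=L_j$ if $t$ is in the collar of $\tau_j$. Otherwise, let $m(t)$ be the length of the cell containing the index $t$. Call a jump *proper* if $m(t)z^2\ge1$, and *faint* otherwise. The definition of $N$ and Proposition A.1 give
$$N(t)\ge\lambda\ell(m(t))-C\quad\text{for proper jumps},\qquad N(t)\ge\lambda q-C\ge0\quad\text{for faint jumps}. \tag{B.7}$$
By separation, a faint jump in a collar is the only jump in that collar. A faint jump inside a flank is likewise the only jump inside it.

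Put $E_j=1+D_j+D_{j+1}$, and call $\tau_j$ *sharp* if $L_j\Delta_j^2\ge16KE_j^2$. For such a point, Proposition A.2 supplies a proper jump in its collar. Write $x=\log(z^2/\Delta_j^2)$ for this jump, so that $x\ge-\log(16E_j^2)$ and $\mathcal P(z)=\mathcal P(\Delta_j)+\lambda x$. If the jump is inside a cell, then $\Lambda_J(z)\le|x|$ and
$$\log\{1+d(t)z^2\}\le x_++\log(1+16E_j).$$
Consequently
$$N(t)\ge\mathcal P(\Delta_j)-C\log(1+E_j). \tag{B.8}$$
If $\tau_j$ is not sharp, then
$$\mathcal P(\Delta_j)\le\lambda\ell(L_j)+C\log(1+E_j). \tag{B.9}$$
In that case, (B.3) and (B.7) show that (B.8) holds for every proper jump in its collar or inside one of its flanks.

Match each change point whose collar contains a proper jump to one such jump. If the point is sharp, use the jump just found. Regard each remaining change point as an edge joining its two flanks. These edges form disjoint paths. The *count* of a vertex is the number of proper jumps inside it. A *link* is a subpath with at least one edge whose two ends have count zero and whose other vertices have count one.

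Split the paths at all vertices whose count is not one. A resulting subpath that is not a link has an end with positive count. Match each of its edges to a jump inside the adjacent vertex on the side of that end. A vertex used by two subpaths has count at least two, so distinct jumps can be chosen.

In each link, *discard* an edge with the smallest value of $L_j\Delta_j^2$. Match each other edge to the jump inside its adjacent vertex on the side of the discarded edge.

Let $s_W$ be the number of unmatched proper jumps. Each has $m(t)\le|W|$. Insert (B.7)–(B.9) in (B.6), and use $\eta\sum_JG_J\ge\eta^2D(W)/4$. Choose $M$ so large that $\eta^2x/8\ge C\log(2+x)+3C_1$ for $x>M$. Since at most two regimes of $W$ are anchored, we obtain
$$\begin{aligned}(1-\eta)\sum_JG_J+\frac{\eta^2}8D(W)+s_W\{\lambda\ell(|W|)-C\}&-\lambda\sum_{j\text{ discarded}}\ell(L_j)\\&\le(\bar\sigma+3\eta)\{B(W)-C_1r_W\}+C_M .\end{aligned}\tag{B.10}$$
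For $q_0$ large, the first three terms on the left are nonnegative.

*Step 5: There are no links.* Suppose that links exist. Give all their vertices a common multiplier $\sigma\in[\sqrt2,2]$, and give the other cells $1+\eta$. Each vertex of a link has at most one jump inside, as Step 3 requires. Since $w\ge1/2$, for bodies and stubs alike,
$$G_J\ge\frac\sigma{2(1+\sigma)}\Gamma_J,\qquad \Gamma_J=\frac{m_J}{|J|}\big(|A_J|^2+w\rho_J^2\big).$$

Let $J_0,\dots,J_r$ be a link. On an inner vertex $J_l$, the error $\theta-\theta^0$ equals a vector $v$ on the first fraction $\pi$ of the cell and a vector $v'$ on the rest. Hence
$$\Gamma_{J_l}=m_{J_l}\big\{|\pi v+(1-\pi)v'|^2+w\pi(1-\pi)|v-v'|^2\big\}.$$
Put $s_l=m_{J_l}^{1/2}|v|$ and $y_l=m_{J_l}^{1/2}|v'|$. The coefficient of $\langle v,v'\rangle$ is nonnegative, so the expression is smallest when the two vectors point in opposite directions. Substituting $x=(1-\pi)y_l-\pi s_l$ gives $\Gamma_{J_l}\ge\psi_w(s_l,y_l)$.

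At the two ends, let $y_0$ and $s_r$ be the respective values of $(m_J/|J|)^{1/2}|A_J|$. Then $\Gamma_{J_0}\ge y_0^2$ and $\Gamma_{J_r}\ge s_r^2$.

Each collar crossed by the link, and each end vertex, contains at most one jump, and that jump is faint. If $\tau_j$ joins $J_{l-1}$ to $J_l$, the triangle inequality, (B.3) and $L_j\Delta_j^2\ge\kappa q_0$ give
$$y_{l-1}+s_l\ge\{(1-\eta/2)L_j\}^{1/2}\Delta_j-3\ge\{(1-\eta)L_j\}^{1/2}\Delta_j .$$
Proposition A.3 thus applies with $g^2=(1-\eta)\kappa\ell(L_j)$, where $j$ is the discarded edge. Note that $\ell(L_j)\ge\ell(|W|)$.

If $W$ has exactly one link, take $\sigma=\sqrt3$, so that $w=2/3$. Then the sum of $\Gamma_J$ over the link is at least $g^2/2$. By (B.1), the left-hand side of (B.10) is at least $(\sigma+4\eta)\ell(|W|)$.

If $W$ has at least two links, take $\sigma=\sqrt{2\lambda}$ and use $\psi_w\ge\psi_{1/2}$. An end vertex belongs to at most two links. Give weight one to the left end of the leftmost link and to the right end of the rightmost link. Give weight $1/2$ to all other ends. The two extreme links each contribute at least their own $g^2/3$ to $\sum\Gamma_J$, and every other link contributes at least its $g^2/4$. By (B.2), the left-hand side of (B.10) is again at least $(\sigma+4\eta)\ell(|W|)$.

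In both cases, (B.4) yields $\eta q\le\eta\ell(|W|)\le C_M$. This is false for $q_0$ large.

*Step 6: Conclusion.* Nothing is discarded, and we may take all multipliers equal to $1+\eta$. Since $\lambda>1+4\eta$, (B.4) and (B.10) force $s_W=0$ for $q_0$ large. Inequality (B.10) also gives $D(W)\le C_M(1+U_j)$ whenever $I_j\subset W$. Therefore, for free and anchored regimes alike,
$$\sum_{i\in I_j}|\hat\theta_i-\mu_j|^2\le C_M(1+U_j). \tag{B.11}$$

Combining the windows, the proper jumps of $\hat\theta$ are in bijection with the change points. The jump matched to $\tau_j$ lies within $(K+1)L_j$ of it. By Convention B.2, every position $t$ is then within $Cm(t)$ of a proper jump or an end of the sample. A faint jump would have two adjacent pieces longer than $qm(t)/2$, by Proposition A.1. So there are no faint jumps, and $\hat k=k$.

Two matched jumps can be out of order only if they lie inside a shared flank, and then they may be exchanged. Thus $\hat\tau_j$ is the jump matched to $\tau_j$. It lies strictly between $\tau_{j-1}$ and $\tau_{j+1}$, and no other jump lies in the collar of $\tau_j$.

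Now let $E_j$ be one plus the squared error of $\hat\theta$ on $I_j\cup I_{j+1}$. Suppose first that $16KE_j\le L_j\Delta_j^2$. Proposition A.2 gives $|\hat\tau_j-\tau_j|\le16E_j/\Delta_j^2$. Choose the best of the $h_j+1$ nearest indices on each side of $\tau_j$. The errors there are at most $(KE_j/L_j)^{1/2}\le\Delta_j/4$. The two fitted values therefore differ, and only $\hat\tau_j$ can separate them. Hence
$$|\hat\xi_j-\xi_j|\le2(KE_j/L_j)^{1/2}\le\Delta_j/2 .$$
If instead $16KE_j>L_j\Delta_j^2$, then
$$\Delta_j^2|\hat\tau_j-\tau_j|\le16K(K+1)E_j,\qquad |\hat\xi_j|^2\ge\frac1{KL_j}\ge\frac{\Delta_j^2}{16K^2E_j}.$$
Take $V_j=C_M(1+U_j+U_{j+1})$, with $U_{k+2}=0$. By (B.11), a large enough constant ensures $V_j\ge32K^2E_j$. All the assertions follow. □

**Proof of Theorem 3.2.** The notation introduced in this proof is local to it. All order terms are uniform in $\mathcal P$ and $\hat\theta$. We may assume $\delta<1$.

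*Step 1: The signal.* Put $R=\exp\{(\log n)^{1/3}\}$ and $n_0=n/(\log n)^5$. Note that $R$ exceeds every power of $\log n$ eventually, while $\log R=o(\log n)$. Let
$$\mathcal D=\{R^{-i}:\ i=1,2,\dots\}\cap[Rn^{-1/2},1].$$
The signal consists of the stretches below, followed by zeros. Each stretch repeats a pattern of levels, holds each level for $L$ observations, and ends with a level zero.

- One *calibration stretch*, of length asymptotic to $n_0$, has pattern $(0,1)$ and $L=\lceil2\kappa\log n\rceil$.
- For each $\Delta\in\mathcal D$, a *type I stretch* has pattern $(0,\Delta)$ and $L=2\lceil R/\Delta^2\rceil$.
- For each $\Delta\in\mathcal D$, a *type II stretch* has pattern $(0,\Delta,0,H)$, with $H=\Delta\sqrt R$ and $L=2\lceil\kappa\{q_n+\log(n\Delta^2)\}/(2\Delta^2)\rceil$.

Each stretch of type I or II has length asymptotic to $n/\log n$. As $|\mathcal D|\le(\log n)^{2/3}$, all stretches fit in the sample. Adjacent zero regimes merge, which preserves (R2). Thus $\theta^0\in\mathcal S_n(\kappa,q_n)$ for large $n$. Also $\|\theta^0\|^2=O(n_0)$ and $k=O(n_0/\log n)$.

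With probability tending to one, $|\sum_{i\in I}\varepsilon_i|^2\le6|I|\log n$ for all intervals $I$. We work on this event. Every step function $f$ with $r$ pieces then satisfies
$$|\langle\varepsilon,f\rangle|\le\|f\|^2/4+6r\log n. \tag{B.12}$$
Let $\mathcal P$ be any penalty with a global minimizer $\hat\theta$ that identifies $\theta^0$.

*Step 2: Preliminary bounds.* From $Q(\hat\theta)\le Q(0)$ and (B.12),
$$\|\hat\theta-\theta^0\|^2+\operatorname{pen}(\hat\theta)=O(n_0).$$
The number of changes in the calibration stretch is of order $n_0/\log n$, and each has an estimated size of at least $1/\log n$. Hence
$$\mathcal P(1/\log n)=O(\log n). \tag{B.13}$$

Put $u=a\log n=\log(nz^2)$. Consider the $\lfloor(\log n)^{1/3}\rfloor$ elements of $\mathcal D$ just below $z$. Their intervals $(\Delta/R,\Delta R]$ cover each point at most twice. By (B.13) and monotonicity, one of them satisfies, with $b=\mathcal P(\Delta)$,
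$$\mathcal P(y)=b+o(u)\qquad\text{for all }y\in[\Delta/R,\Delta R]. \tag{B.14}$$
The same argument gives such a $\Delta$ above $z$. In either case $\log(n\Delta^2)=u+o(u)$, and $\log(n/L)=u+o(u)$ in both of its stretches.

In the middle half of these stretches, we claim that
$$\text{the squared error of }\hat\theta\text{ on every interval of length }O(L)\text{ is }O(u). \tag{B.15}$$
The changes in the type I stretch, and those of size $H$ in the type II stretch, are located to within $o(L)$. So $\hat\theta$ has $O(1+|I|/L)$ pieces on an interval $I$ away from the ends of the stretch.

Call an index *accurate* if its error is at most $1/(2\log n)$. Suppose that the two indices just outside $I$ are accurate. Replacing $\hat\theta$ by $\theta^0$ on $I$ creates $O(1+|I|/L)$ jumps, all smaller than $1/\log n$. By (B.12) and (B.13), the squared error on $I$ is at most $C(1+|I|/L)u$.

There are only $O(n/(\log n)^3)$ inaccurate indices in the sample. A maximal run of them near the middle half thus stays away from the ends of the stretch, and the last bound applies to it. Since $L$ grows as a power of $n$, the run is shorter than $L$. Extending a given interval to the nearest accurate indices proves (B.15).

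*Step 3: The lower bound in (3.1).* Take $\Delta\le z$ satisfying (B.14), and consider its type I stretch. On a regime, let $\chi$ equal $-x$ on the first half and $x$ on the second, where $\|\chi\|^2=Lx^2=2(1-\delta)u$.

The middle half of the stretch contains $e^{u+o(u)}$ regimes. In each of them, independently, $\langle\varepsilon,\chi\rangle\ge\|\chi\|^2$ with probability $e^{-(1-\delta)u+o(u)}$. With probability tending to one, such a regime exists for every candidate $\Delta$ simultaneously.

On the corresponding piece of $\hat\theta$, let $f$ equal $-x$ before the midpoint of the regime and $x$ after it. Put $f=0$ elsewhere. The piece and the regime differ by $O((\log n)^2/\Delta^2)$ indices. Also $x=O(\Delta\sqrt{u/R})$. By (B.15), the level errors of this piece and of its two neighbors are $O(x)$. Since $\chi$ sums to zero, it follows that
$$\|f\|^2=\|\chi\|^2+o(1),\qquad\langle\varepsilon,f\rangle=\langle\varepsilon,\chi\rangle+o(1),\qquad\langle\theta^0-\hat\theta,f\rangle=o(1).$$
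Adding $f$ to $\hat\theta$ therefore lowers the least squares term by at least $(1-\delta)u-o(u)$.

The new jump has size $2x\le\Delta$, and the two neighboring jumps have size $\Delta\{1+o(1)\}$ both before and after the change. The penalty thus rises by at most $b+o(u)$. Minimality gives $\mathcal P(z)\ge b\ge(1-\delta)u-o(u)$. As $\delta$ is arbitrary, the lower bound follows.

Apply this result to a finite grid of values of $a$, refine the grid slowly, and use monotonicity. With probability tending to one,
$$\mathcal P(y)\ge\log\{n\min(y^2,1)\}-o(\log n)\qquad\text{for all }y>0. \tag{B.16}$$

*Step 4: An unfavorable block.* Take $\Delta\ge z$ satisfying (B.14), and consider its type II stretch, where $L\Delta^2=\kappa u+o(u)$. Let $U$ be the union of three consecutive regimes with levels $0,\Delta,0$. A *block* consists of $U$ and $L/2$ observations on either side.

Let $\varphi$ be the unit vector on $U$ with levels proportional to $(-1,2,-1)$. Then $\theta^0=\Delta/3+(2L\Delta^2/3)^{1/2}\varphi$ on $U$. Choose a multiple $\chi$ of $\varphi$, with $\|\chi\|^2\le2(1-\delta)u$, so that
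$$\theta^0+\chi=\Delta/3+\omega\varphi\ \text{ on }U,\qquad \omega=\Big(\sqrt{2L\Delta^2/3}-\sqrt{2(1-\delta)u}\Big)_+ .$$

Let $\mathcal C$ be the set of vectors $\varepsilon'$ on the block such that, for all its subintervals $I$,
$$|I|^{-1/2}\Big|\sum_{i\in I}\varepsilon'_i\Big|\le\sqrt{2\log(4eL/|I|)}+u^{1/4}.$$
We use the following result of [5], also stated at equation (15) of the arXiv version of [7]. For standard Brownian motion $\mathbb W$,
$$\sup_{0\le s<t\le1}\Big\{\frac{|\mathbb W(t)-\mathbb W(s)|}{\sqrt{t-s}}-\sqrt{2\log\frac e{t-s}}\Big\}<\infty\quad\text{almost surely}.$$
It implies $P(\varepsilon\in\mathcal C)\to1$. As $\mathcal C$ is symmetric,
$$P(\varepsilon-\chi\in\mathcal C)=e^{-\|\chi\|^2/2}E\{1_{\mathcal C}(\varepsilon)\cosh\langle\varepsilon,\chi\rangle\}\ge e^{-(1-\delta)u}P(\varepsilon\in\mathcal C).$$
The middle half contains $e^{u+o(u)}$ disjoint blocks. So, with probability tending to one, every candidate $\Delta$ has a block with $\varepsilon'=\varepsilon-\chi\in\mathcal C$.

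Fix such a block. For all its subintervals $I$ and all real $v$,
$$v\sum_{i\in I}\varepsilon_i'-|I|v^2/2\le\log_+\{L\min(v^2,1)\}+o(u). \tag{B.17}$$
Indeed, the left-hand side is $O(\sqrt u)$ if $|I|v^2<1$. Otherwise $1/|I|\le\min(v^2,1)$, and maximizing over $v$ bounds it by $\log(L/|I|)+o(u)$.

*Step 5: The upper bound in (3.1).* Let $\hat U$ be the union of the three pieces of $\hat\theta$ corresponding to $U$. Its end points are within $(\log n)^2/H^2$ of those of $U$. By (B.15), the two pieces just outside $\hat U$ have levels $H+O(\Delta)$. The four jumps bounding the three inner pieces have size at least $\Delta/\log n$, so each costs at least $b-o(u)$.

Call an inner piece $I$ a *spike* if its level $v$ satisfies $|v|>\Delta R/2$. We show that there are none. For a spike, (B.15) gives $|I|v^2=O(u)$, and hence $|I|H^2=O(u/R)$. It follows that (B.17) also holds for $(I,v)$ with $X$ in place of $\varepsilon'$.

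One inner piece has length at least $L/2$, and so has level $O(H)$. A maximal run of spikes therefore consists of one or two pieces and borders a piece with level $O(H)$. Assign to each spike in the run one jump that joins it to a piece outside the run. These jumps are distinct. If the assigned jump has size $y$, then $|v|\le y+\Delta R/2\le yR\log n$. By (B.16) and (B.17),
$$\mathcal P(y)-\Big(v\sum_{i\in I}X_i-|I|v^2/2\Big)\ge u-o(u).$$
Exactly one further jump lies in or next to the run, and it costs at least $b-o(u)$.

Now give the whole run the neighboring level of size $O(H)$. Its least squares cost differs by $o(1)$ from that of level zero. At most one of the jumps remains, with size at most $\Delta R$ and cost at most $b+o(u)$. Thus $Q$ falls by at least $u-o(u)$, a contradiction.

On the block, the least squares term of a vector $f$ equals a constant plus
$$\tfrac12\|f-\theta^0-\chi\|^2-\langle\varepsilon',f-\theta^0-\chi\rangle .$$
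On $U\cup\hat U$, the function $\hat\theta-\theta^0-\chi$ has a bounded number of pieces and values $O(\Delta R)$. By (B.17), the displayed expression for $\hat\theta$, restricted to this set, is at least $-o(u)$.

Let $\theta'$ equal $\Delta/3$ on $U$, the adjacent outer level on each part of $\hat U\setminus U$, and $\hat\theta$ elsewhere. For $\theta'$, the same restricted expression is $\omega^2/2+o(u)$. The four jumps are replaced by two of size $H\{1+o(1)\}$, each costing $b+o(u)$. Minimality gives
$$4b-o(u)\le2b+\omega^2/2+o(u).$$
Therefore
$$\frac{\mathcal P(z)}u\le\frac bu\le\frac12\Big(\sqrt{\kappa/3}-\sqrt{1-\delta}\Big)_+^2+o(1).$$
As $\delta$ is arbitrary, (3.1) follows. If $\kappa<\kappa^*$, its two bounds are incompatible for small $\delta$. □

**Proof of Corollary 3.1.** The conclusions of Theorem 3.1 imply identification when $\max_jV_j\le(\log n)^2$. For $\kappa>\kappa_\lambda$ and $q_n\ge q_0$, the failure probability is thus at most
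$$e^{-q_n}+Cn\exp\{-(\log n)^2/C\}.$$
On the other hand, $\mathcal P_{\lambda,q_n}(z)/\log(nz^2)\to\lambda$ at $z=n^{(a-1)/2}$. For small $\delta$, this violates (3.1) if $\lambda<1$ or $\kappa<\kappa_\lambda$. This proves (i).

For (ii), use $\lambda=1+1/m$ and the level $\kappa_\lambda+1/m$. Let $m=m_n$ increase to infinity so slowly that $q_n\ge q_0$ and the displayed bound still tends to zero. The classes $\mathcal S_n(\kappa,q_n)$ decrease in $\kappa$, so every fixed $\kappa>\kappa^*$ is eventually covered. The negative assertion is part of Theorem 3.2.

For (iii), let $\kappa\downarrow\kappa^*$ and $\delta\downarrow0$ in (3.1). □

**Proof of Corollary 3.2.** Each listed penalty satisfies
$$\tfrac12\min(Az^\gamma,B)\le\mathcal P(z)\le\min(Az^\gamma,B),\qquad z>0,$$
with a fixed $\gamma\in(0,1]$ and with $A,B\in[0,\infty]$ determined by the tuning. Put $z_i=n^{(a_i-1)/2}$, where $a_3=1/2$, $a_2$ is small in terms of $\kappa$, and $a_1=a_2/2$. By (3.1), identification requires $\mathcal P(z_3)>2\mathcal P(z_2)$ and $\mathcal P(z_1)\ge c\,\mathcal P(z_2)>0$, with $c>0$ depending only on $\kappa$. The first requirement fails if $Az_2^\gamma\ge B$. Otherwise $\mathcal P(z_1)\le2(z_1/z_2)^\gamma\mathcal P(z_2)$, and the second fails for large $n$. □

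### B.3. Technical lemma

**Lemma B.1.** *Under* (R1)*, there are constants $C_0$ and $C$, depending only on $(\eta,p)$, such that $Ee^{B_J}\le C$ for every cell $J$.*

**Proof.** A jump of size $z$ has class $0$ if $|J|z^2<1$, and class $i\ge1$ if $4^{i-1}\le|J|z^2<4^i$. For class $i$, divide the real interval $(t_0,t_1]$ into $4^i$ half-open bins of width $\omega_i=4^{-i}|J|<z^{-2}$. The *label* of a jump consists of its class and its bin. The jumps of an admissible function occupy disjoint bins.

Let $\underline c$ be the infimum of $c_J(t,z)$ over the jumps with a given label. Suppose that $i\ge1$ and the bin is the $b$th from the nearer end of $J$. Then $1+d(t)z^2\ge b/4$. Also $\Lambda_J(z)\ge\{\min(i,|i-i_0|)-1\}\log4$ for a real number $i_0$ depending only on $J$. Summing over $b$ and $i$ gives
$$\sum_{\text{labels}}e^{-\underline c}\le C. \tag{B.18}$$

Fix $m$ labels with disjoint bins, and let $f$ have these labels. Form $f^*$ by moving each jump to the smallest integer $t^*$ in its bin. Then $\|f-f^*\|^2\le m$, and $f^*$ lies in a fixed subspace of dimension at most $p(m+1)$. Let $\Pi$ be the projection onto it. Moreover, $\langle\varepsilon,f-f^*\rangle\le\sum_{l=1}^m\zeta_l$, where for the $l$th bin, of class $i$,
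$$\zeta_l=\omega_i^{-1/2}\max_{t\text{ in the bin}}\Big|\sum_{t^*<t'\le t}\varepsilon_{t'}\Big| .$$
The $\zeta_l$ are independent, and each involves fewer than $\omega_i$ summands. Doob's maximal inequality, applied to each coordinate, gives $Ee^{s\zeta_l}\le C(s,p)$ for every $s>0$.

Since $(1+\eta)\|f\|^2\ge(1+\eta/2)\|f^*\|^2-Cm$, maximizing over $f^*$ gives
$$\langle\varepsilon,f\rangle-\frac{1+\eta}2\|f\|^2\le\frac{\|\Pi\varepsilon\|^2}{2+\eta}+\sum_{l=1}^m\zeta_l+Cm. \tag{B.19}$$
Let $Y$ be an independent standard Gaussian vector. For $0<s<1$, (R1) yields
$$Ee^{s\|\Pi\varepsilon\|^2/2}=Ee^{\sqrt s\langle\varepsilon,\Pi Y\rangle}\le Ee^{s\|\Pi Y\|^2/2}\le(1-s)^{-p(m+1)/2}.$$
Apply Hölder's inequality with exponent $1+\eta/4$ on the first term on the right of (B.19). The exponential of that right-hand side then has expectation at most $C^{m+1}$. Summing over the labels and using (B.18),
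$$Ee^{B_J}\le C\sum_{m\ge0}(Ce^{-C_0})^m .$$
This is at most $2C$ when $C_0$ is large. □
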